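# A Near-Optimal Stability Threshold for PFDL Model-Free Adaptive Predictive Control of Lipschitz Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an explicit threshold $\lambda_{\min}$ for the weighting factor of partial form dynamic linearization (PFDL) model-free adaptive predictive control (MFAPC). The plant has one input and one output. Its output is a $b$-Lipschitz function, in the maximum norm, of the last $L$ inputs, plus a fading-memory term and a bounded disturbance. We assume that the estimates stay in a compact set with positive summed step response, and that the steady-state map lies sufficiently above the set point for large positive inputs and sufficiently below it for large negative inputs. The map need not be monotone. For every $\lambda>\lambda_{\min}$ the closed loop is bounded, and the asymptotic tracking error is at most an explicit multiple of the asymptotic oscillation of the reference and the disturbance. As a guarantee for all admissible estimate sequences, the coefficient of $b$ in $\lambda_{\min}$ is optimal for $L=1,2$ and within a factor $2\pi/5<1.26$ of optimal for every $L$.**

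*Index Terms*—model-free adaptive control, predictive control, discrete-time nonlinear systems, stability threshold

## I. INTRODUCTION

Integral action is the classical way to regulate a stable plant whose model is poorly known. Davison [1] justified it for linear systems. Desoer and Lin [2] and Simpson-Porco [3] treated multivariable nonlinear systems with a strongly monotone steady-state map and a sufficiently small constant gain. For scalar delay equations, more is known about how large the gain may be. Under a negative feedback condition, the product of gain and delay may approach $3/2$, by the theorems of Myshkis and Yorke [4] and their discrete analogue [5]. Without a sign condition, Pituk [6] obtained convergence results for autonomous equations under a smallness condition of $1/e$ type.

Model-free adaptive control (MFAC) [7], [8] also contains an integrator, with a gain that varies according to an online estimate of the pseudo-gradient (PG). Zhang [9] extended the PFDL version to the predictive controller studied here. Theorem 2 of [9] asserts that, for a constant reference and all $\lambda$ above an unspecified $\lambda_{\min}$, the error tends to zero and the signals are bounded. The same author later criticized the contraction argument behind such statements and proposed studying the closed-loop poles at each frozen time [10]. Frozen-time poles, however, do not by themselves decide the stability of a time-varying nonlinear loop. Moreover, Example 1 below shows that the theorem of [9] needs a further hypothesis on the plant.

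The size of $\lambda_{\min}$ matters, because the loop gain is of order $1/\lambda$ and a conservative threshold gives a slow controller. Our contributions are the following.

1) Under Assumptions 1–3, we prove boundedness and a tracking bound for every $\lambda$ above an explicit threshold. Time-varying references, disturbances, delays, inverse response and non-monotone steady-state maps are allowed. The error tends to zero when the reference and the disturbance converge.

2) We show that no threshold valid for the same plants and all admissible estimate sequences can have a leading coefficient smaller by more than the factor $2\pi/5$. For $L\le2$ the coefficient is exact. For a pure integrator with time-varying gain, our argument permits (gain)$\,\times\,bL\le5/4$ without a negative feedback condition.

3) Under the same assumptions, we show that the schedule $\lambda(k)=k$ works without knowledge of $b$ or $L$.

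The proof rests on one observation: above the threshold, an input increment of nearly maximal size cannot be completely undone later.

Section II describes the plant and the predictor. Section III gives the controller and the theorems, Section IV contains two examples, and Section V concludes. The theorems are proved in the Appendices.

## II. SYSTEM MODEL AND DYNAMIC LINEARIZATION PREDICTIVE MODEL

### A. System Model

Write $\Delta u(k)=u(k)-u(k-1)$ and $\boldsymbol U(k)=[u(k),\dots,u(k-L+1)]^T$. We consider

$$y(k)=F(\boldsymbol U(k-1))+w(k)+d(k),\qquad k\ge1, \tag{1}$$

where $F$ is unknown, $w$ represents neglected dynamics and $d$ is a disturbance. As in [9], the input starts at rest: $u(k)=u(0)$ for $k\le0$, with $u(0)$ arbitrary. The reference is $y^*(k)$ and the error is $e(k)=y^*(k)-y(k)$.

*Assumption 1:* The sequences $y^*$ and $d$ are bounded. There are $b>0$ and $\gamma_i\ge0$ with $\gamma=\sum_{i\ge1}\gamma_i<\infty$ such that

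$$|F(\boldsymbol U)-F(\boldsymbol U')|\le b\|\boldsymbol U-\boldsymbol U'\|_\infty,\qquad |w(k)|\le\sum_{i\ge1}\gamma_i|\Delta u(k-i)|. \tag{2}$$

The *steady-state map* is $h(x)=F(x,\dots,x)$.

*Remark 1:* The generalized Lipschitz condition of [9], required of all pairs of input windows, says that $y(k+1)$ is a Lipschitz function of $\boldsymbol U(k)$. This is the case $w=d=0$. A Euclidean Lipschitz constant $b'$ gives $b=\sqrt L\,b'$. We do not need differentiability.

*Remark 2:* The term $w$ admits infinite memory. Suppose that $y(k+1)=G(u(k),u(k-1),\dots)$, where $|G(x)-G(x')|\le\sum_{i\ge0}b_i|x_i-x_i'|$ and $\sum ib_i<\infty$. Define $F$ by replacing all inputs older than $u(k-L+1)$ with that value. Then (2) holds with $b=\sum b_i$ and $\gamma=\sum_{i\ge L}(i-L+1)b_i$.

### B. Predictive System Model

The controller uses a pseudo order $n$, which need not equal $L$. Let $\Delta\boldsymbol U_n(k)=[\Delta u(k),\dots,\Delta u(k-n+1)]^T$. Let $\hat{\boldsymbol\phi}(k+i)\in\mathbb R^n$, $0\le i<N$, be the PG estimates and forecasts available at time $k$. With prediction horizon $N$ and control horizon $N_u\le N$, the predictor of [9] for $[y(k+1),\dots,y(k+N)]^T$ is

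$$\boldsymbol Ey(k)+\boldsymbol\Psi(k)[\Delta u(k),\dots,\Delta u(k+N_u-1)]^T+\bar{\boldsymbol\Psi}(k)\Delta\boldsymbol U_n(k-1).$$

Here $\boldsymbol E=[1,\dots,1]^T$. Entry $(j,l)$ of $\boldsymbol\Psi(k)$ and row $j$ of $\bar{\boldsymbol\Psi}(k)$ are, respectively,

$$\sum_{i=l-1}^{j-1}\hat{\boldsymbol\phi}^T(k+i)\boldsymbol A^{i-l+1}\boldsymbol B,\qquad \sum_{i=0}^{j-1}\hat{\boldsymbol\phi}^T(k+i)\boldsymbol A^{i+1},$$

where $\boldsymbol A$ is the $n\times n$ lower shift matrix and $\boldsymbol B=[1,0,\dots,0]^T$. The first column $\boldsymbol\psi$ of $\boldsymbol\Psi$ is the predicted step response. We denote its sum by $S=\boldsymbol\psi^T\boldsymbol E$.

*Assumption 2:* The pairs $(\boldsymbol\Psi(k),\bar{\boldsymbol\Psi}(k))$ stay in a compact set $\Omega$ on which $S>0$.

*Remark 3:* The analysis in [9] also uses bounded estimates and a positive integrator gain; see Remark 2 and inequality (28) there. The designer can enforce Assumption 2 by resetting the estimates to an admissible initial value whenever the pair would leave $\Omega$. Nothing else is required of the estimator or the forecasting rule.

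## III. CONTROL DESIGN AND STABILITY ANALYSIS

### A. The PFDL-MFAPC Law

Let $\rho_1>0$, $\boldsymbol\Lambda=\operatorname{diag}(\rho_2,\dots,\rho_{n+1})$ and $\boldsymbol Y^*(k+1)=[y^*(k+1),\dots,y^*(k+N)]^T$. We use the law of [9], allowing the weight $\lambda(k)>0$ to depend on time:

$$\Delta u(k)=\boldsymbol P(k)\big[\rho_1(\boldsymbol Y^*(k+1)-\boldsymbol Ey(k))-\bar{\boldsymbol\Psi}(k)\boldsymbol\Lambda\Delta\boldsymbol U_n(k-1)\big], \tag{3}$$

$$\boldsymbol P(k)=[1,0,\dots,0]\big[\boldsymbol\Psi^T(k)\boldsymbol\Psi(k)+\lambda(k)\boldsymbol I\big]^{-1}\boldsymbol\Psi^T(k).$$

The choice $N=1$ gives PFDL-MFAC, so our results cover that controller too.

Let $\bar{\boldsymbol\Psi}_i$ be column $i$ of $\bar{\boldsymbol\Psi}$. The following constants depend only on the design:

$$S_0=\min_\Omega S,\qquad S_1=\max_\Omega S,\qquad D_1=\max_\Omega\|\boldsymbol\Psi\|_2,$$

$$D_2=\max_\Omega\sum_{i=1}^n|\rho_{i+1}|\,\|\bar{\boldsymbol\Psi}_i\|_2,\qquad C_0=\sqrt N D_1^3.$$

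The memory of the plant enters through the function

$$\theta(\tau)=\max_{0\le\xi\le1}\Big\{\sum_{l=0}^{L-1}\min\Big(1,\frac{\xi+l}{\tau}\Big)-\xi\Big\},\qquad\tau>0. \tag{4}$$

It is continuous, nonnegative and nonincreasing, and it tends to $L$ as $\tau\to0$. Let $\tau_L$ be the smallest $\tau>0$ satisfying

$$\theta(\tau)\le\tau,\qquad\theta(\tau)+L-1\le2\tau. \tag{5}$$

Our threshold is given by

$$\kappa=\gamma+\frac{2D_1D_2}{\rho_1S_0},\qquad K=\tau_Lb+2\kappa,\qquad \boxed{\lambda_{\min}=\rho_1S_1K+\frac{2C_0}{S_0}}. \tag{6}$$

Thus $\lambda_{\min}$ equals $\rho_1S_1\tau_Lb$ plus a constant independent of $b$.

### B. Stability Analysis

*Lemma 1:* We have $\tau_1=1/2$, $\tau_2=1$, and $L/2\le\tau_L\le(4L-2)/5$ for $L\ge2$.

*Proof:* For $L=1$, $\theta(\tau)=\max(0,1-\tau)$, so $\tau_1=1/2$. For $L=2$, $\theta(1)=1$, so both conditions in (5) are equalities at $\tau=1$.

Let $L\ge2$. If $\tau<L/2$, the choice $\xi=0$ and the term $l=L-1$ give $\theta(\tau)\ge1$. The second condition in (5) then fails.

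Now take $\tau=(4L-2)/5\in[1,L]$ and $q(x)=\max(0,1-x/\tau)$. The sum in (4) equals $L-\sum_{l\ge0}q(\xi+l)$. Since $q$ is convex, the trapezoid rule gives

$$\xi+\sum_{l\ge0}q(\xi+l)\ge\xi+\frac{q(\xi)}2+\int_\xi^\tau q=\frac{1+\tau}2-\frac{\xi(1-\xi)}{2\tau}\ge\frac\tau2+\frac38 .$$

As $L=5\tau/4+1/2$, we get $\theta(\tau)\le3\tau/4+1/8$. Both conditions in (5) follow. ∎

*Lemma 2:* Let Assumption 2 hold, and put $g(k)=\rho_1\boldsymbol P(k)\boldsymbol E$. If $\lambda(k)>\lambda_{\min}$, then

$$\frac{\rho_1S_0}{2\lambda(k)}\le g(k)\le\frac{\lambda_{\min}}{K\lambda(k)},\qquad \|\boldsymbol P^T(k)\|_1\le\frac{2\sqrt ND_1}{S_0}\boldsymbol P(k)\boldsymbol E, \tag{7}$$

$$|\boldsymbol P(k)\bar{\boldsymbol\Psi}(k)\boldsymbol\Lambda\Delta\boldsymbol U_n(k-1)|\le g(k)(\kappa-\gamma)\max_{1\le i\le n}|\Delta u(k-i)|. \tag{8}$$

*Proof:* We omit $k$. From $\boldsymbol P=\boldsymbol\psi^T(\boldsymbol\Psi\boldsymbol\Psi^T+\lambda\boldsymbol I)^{-1}$ we obtain $\|\boldsymbol P\|_2\le D_1/\lambda$ and $\lambda\boldsymbol P-\boldsymbol\psi^T=-\boldsymbol P\boldsymbol\Psi\boldsymbol\Psi^T$. Hence

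$$|\lambda\boldsymbol{PE}-S|\le C_0/\lambda\le S_0/2.$$

This proves the lower bound on $g$. Together with $\|\boldsymbol P\|_2\le D_1/\lambda$, it gives the bound on $\|\boldsymbol P^T\|_1$ and (8). Finally, $\lambda>\rho_1S_1K$ implies

$$K\lambda g\le\rho_1K(S_1+C_0/\lambda)\le\rho_1S_1K+C_0/S_1\le\lambda_{\min}.\qquad∎$$

We consider weights satisfying

$$\lambda_\infty:=\liminf_{k\to\infty}\lambda(k)>\lambda_{\min},\qquad\sum_{k\ge1}\frac1{\lambda(k)}=\infty, \tag{9}$$

and set $\chi=\lambda_{\min}/\lambda_\infty\in[0,1)$. Every constant $\lambda>\lambda_{\min}$ satisfies (9).

Let $r_0$ and $\delta_r$ be the midpoint and the length of $[\liminf y^*,\limsup y^*]$. Define $d_0$ and $\delta_d$ from $d$ in the same way. Let $\omega\ge1$ be a constant with $\|\boldsymbol P^T(k)\|_1\le\omega\boldsymbol P(k)\boldsymbol E$ for all large $k$. Lemma 2 provides such a constant, and $\omega=1$ works when the entries of $\boldsymbol P(k)$ are nonnegative. Put

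$$s_0=r_0-d_0,\qquad\delta=\omega\delta_r+\delta_d,\qquad H=\frac{1+\chi}{1-\chi}\cdot\frac\delta2 .$$

*Assumption 3:* $\displaystyle\liminf_{x\to+\infty}h(x)>s_0+H$ and $\displaystyle\limsup_{x\to-\infty}h(x)<s_0-H$.

If $h(x)\to\pm\infty$ as $x\to\pm\infty$, this holds for all bounded references and disturbances. For a constant reference and $d=0$, it says only that $y^*$ lies strictly between the two limits.

*Theorem 1:* Let system (1) be controlled by (3), with weights satisfying (9). Under Assumptions 1–3:

1) the sequences $u$ and $y$ are bounded;

2) the tracking error satisfies

$$\limsup_{k\to\infty}|e(k)|\le\frac{1+2\chi}{1-\chi}\,\delta. \tag{10}$$

In particular, $e(k)\to0$ whenever $y^*$ and $d$ converge.

*Proof:* See Appendix A.

*Remark 4:* The schedule $\lambda(k)=k$ satisfies (9) for all $b$, $L$ and $\gamma$, and it gives $\limsup|e|\le\delta$. Vanishing, non-summable gains are a known device in low-gain control [11].

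The factor $1$ multiplying $\delta_d$ in this bound cannot be reduced by any causal deterministic controller that rejects all eventually constant disturbances. To see this, fix $y^*$, hold $d$ at $\pm\delta_d/2$ until the error is as small as desired, and then reverse its sign. The input cannot react at that instant, so the error is nearly $\delta_d$. This can be repeated indefinitely.

To assess the threshold, fix $L$, the horizons, the $\rho_i$ and $\Omega$, and take $w=d=0$. Let $\lambda^*(b)$ be the infimum of all $\lambda_0\ge0$ with the following property: every constant $\lambda>\lambda_0$ gives $e(k)\to0$ for every $F$ satisfying (2) with $h(\pm\infty)=\pm\infty$, every $u(0)$, every constant reference and every sequence in $\Omega$.

*Theorem 2:* For every $L\ge1$,

$$\frac{\rho_1S_1}{2\sin\frac{\pi}{4L-2}}\le\liminf_{b\to\infty}\frac{\lambda^*(b)}b\le\limsup_{b\to\infty}\frac{\lambda^*(b)}b\le\rho_1S_1\tau_L. \tag{11}$$

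The outer terms are equal for $L=1,2$. Their ratio is at most $2\pi/5$ for every $L$.

*Proof:* See Appendix B.

## IV. EXAMPLES

*Example 1:* Consider $y(k+1)=u(k)-u(k-1)$ with $y^*=1$. This plant is smooth and Lipschitz, and its PG vector $[1,-1]^T$ has a positive first component. If $e(k)\to0$, then $\Delta u(k)\to1$, so $u$ is unbounded. No controller can therefore achieve both conclusions of [9, Theorem 2] for this plant. Here $h\equiv0$, which shows that Assumption 3 cannot simply be omitted.

*Example 2:* Consider

$$y(k+1)=-u(k)+2u(k-1)+2\sin u(k-1)+d(k+1).$$

Here $L=2$, $b=5$ and $\gamma=0$. The map $h(x)=x+2\sin x$ is not monotone, and the first PG component is negative although $h(\pm\infty)=\pm\infty$.

Choose $N=2$, $N_u=n=1$ and $\rho_1=1/2$, and keep the estimate in $[1/2,1]$. Then $\boldsymbol\Psi=[\hat\phi,\hat\phi]^T$ and $\bar{\boldsymbol\Psi}=0$. Thus $S_0=1$, $S_1=2$, $C_0=4$, $D_2=0$ and $\omega=1$, and (6) gives $\lambda_{\min}=13$.

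Every $\lambda>13$ regulates the output to any constant reference under any constant disturbance. With $\lambda=52$, all bounded references and disturbances give $\limsup|e|\le2(\delta_r+\delta_d)$.

## V. CONCLUSION

Under Assumptions 1–3, PFDL-MFAPC has bounded signals and satisfies the tracking bound (10) above the explicit threshold (6). Neither monotonicity of the plant nor a sign condition on its first PG component is needed. For the maximum-norm Lipschitz class and arbitrary admissible estimates, the leading coefficient of the threshold is exact for $L\le2$. For $L\ge3$ we have determined it within a factor $2\pi/5$, and its exact value remains open.

## APPENDIX A: PROOF OF THEOREM 1

### 1. Reduction to a scalar recursion

Fix $\chi'\in(\chi,1)$ so close to $\chi$ that Assumption 3 still holds with $\chi'$ in place of $\chi$. Put

$$\bar g=\chi'/K,\qquad\beta=1/\bar g-K>0,\qquad\tau=\tau_L,\qquad\theta=\theta(\tau_L).$$

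Then $\bar gb\le1/\tau$ and $K/\beta=\chi'/(1-\chi')$.

For all large $k$ we have $\lambda(k)\ge\lambda_{\min}/\chi'$. By Lemma 2, equations (1) and (3) then become

$$\Delta u(k)=g(k)\bar e(k),\qquad\bar e(k)=p(k)-F(\boldsymbol U(k-1)),\qquad0<g(k)\le\bar g, \tag{12}$$

where $p=s-\nu$ and

$$s(k)=\frac{\boldsymbol P(k)\boldsymbol Y^*(k+1)}{\boldsymbol P(k)\boldsymbol E}-d(k),\qquad \nu(k)=w(k)+\frac{\boldsymbol P(k)\bar{\boldsymbol\Psi}(k)\boldsymbol\Lambda\Delta\boldsymbol U_n(k-1)}{g(k)}.$$

For the finitely many remaining $k\ge1$, redefine $g(k)=\bar g$, set $\nu(k)=0$, and choose $s(k)$ so that (12) holds.

The sequence $s$ is bounded, $\limsup|s-s_0|\le\delta/2$, and $\sum g(k)=\infty$. By (2) and (8),

$$|\nu(k)|\le\kappa\max_{j<k}|\Delta u(j)|. \tag{13}$$

If $\Delta u$ is bounded and $V_\infty=\limsup|\Delta u|$, the summability of $(\gamma_i)$ also gives

$$\limsup|w|\le\gamma V_\infty,\qquad\limsup|p-s_0|\le\delta/2+\kappa V_\infty. \tag{14}$$

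We call $u(k-L),\dots,u(k-1)$ the *window at $k$*. Let $m(k)$ and $M(k)$ be its minimum and maximum, and put $c(k)=(m(k)+M(k))/2$. If the increments within this window have size at most $V$, then (2) and (5) give

$$|F(\boldsymbol U(k-1))-h(c(k))|\le b(L-1)V/2\le\tau bV. \tag{15}$$

These relations and Assumption 3 are preserved when all signals change sign and $F(\boldsymbol U)$ is replaced by $-F(-\boldsymbol U)$. We use this symmetry to treat only upward steps.

### 2. Two lemmas

The first lemma adapts the overshoot estimate behind the $3/2$ theorems [4], [5]. Its additional term $z_--m(k)$ accounts for the absence of negative feedback.

*Lemma 3:* Let $V>0$, $j\le T\le\infty$ and $z_0:=z_+-\theta V\ge z_-$. Suppose that $|\Delta u(k)|\le V$ for $j-L<k\le T$, and that

$$-\Delta u(k)\le\tau^{-1}\max\{0,\;M(k)-z_+,\;z_--m(k)\},\qquad j<k\le T. \tag{16}$$

Suppose also that either $u(j)\ge z_+$, or $u(j-L+1),\dots,u(j)$ all lie in $[z_-,z_+]$. Then $u(k)\ge\min\{u(j),z_0\}$ for $j\le k\le T$.

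*Proof:* Suppose that the conclusion first fails at $k_1$. Then $\Delta u(k_1)<0$, and $u(j),\dots,u(k_1-1)$ are at least $z_-$. By (16), the window at $k_1$ is not contained in $[z_-,z_+]$.

Under either initial hypothesis, it follows that some $i\in[j,k_1)$ has $u(i)\ge z_+$. Take the last such $i$. The values at times strictly between $i$ and $k_1$ lie in $[z_-,z_+]$, so $k_1\le i+L$. Also $u(i+1)<z_+$, so $u(i)=z_++\xi V$ for some $\xi\in[0,1)$.

For $i<k\le k_1$, put $l=i+L-k\in\{0,\dots,L-1\}$. The window at $k$ consists of $u(i-l),\dots,u(i)$, which are within $lV$ of $u(i)$, and of values in $[z_-,z_+]$. Hence

$$M(k)-z_+\le(\xi+l)V,\qquad z_--m(k)\le lV.$$

By (16) and the bound on the increments, $-\Delta u(k)\le V\min\{1,(\xi+l)/\tau\}$. Summing over $k$ and using (4), we get $u(k_1)\ge z_+-\theta V=z_0$, a contradiction. ∎

The second lemma says that a nearly maximal step cannot be completely undone.

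*Lemma 4:* Let $1\le t\le T\le\infty$ and $\Delta u(t)>0$. Suppose that

$$|\Delta u(k)|\le V,\qquad|p(k)-s_0|\le\eta \tag{17}$$

for $\max(1,t-2L)\le k\le T$, and that

$$\mu:=\frac{\Delta u(t)/\bar g-2\eta}{b}-\tau V>0 .$$

(i) Then $u(k)\ge m(t)+\min\{\mu,\Delta u(t)\}$ for $t\le k\le T$.

(ii) If (17) holds for all $1\le k\le t$, then $c(t)\ge u(0)$.

*Proof:* Put $R=\mu+\tau V$ and

$$z_+=m(t)+R,\qquad z_-=M(t)-R,\qquad z_0=z_+-\theta V.$$

We have $\bar e(t)\ge\Delta u(t)/\bar g=bR+2\eta$. At any time $k$ where (17) holds, comparison with time $t$ gives

$$\begin{aligned}-\bar e(k)&\le-\bar e(t)+2\eta+b\|\boldsymbol U(k-1)-\boldsymbol U(t-1)\|_\infty\\&\le b\big(\max\{M(k)-m(t),\,M(t)-m(k)\}-R\big)\\&=b\max\{M(k)-z_+,\,z_--m(k)\}.\end{aligned}$$

Since $0<g(k)b\le1/\tau$, the inequality in (16) holds at these times. It also holds for $k\le0$, where $\Delta u(k)=0$. From (5) and $M(t)-m(t)\le(L-1)V$ we obtain

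$$z_0-m(t)=R-\theta V\ge\mu,\qquad z_0-z_-\ge2R-(\theta+L-1)V\ge2\mu. \tag{18}$$

(i) If $u(j)\ge z_+$ for some $j\in[t-L,t]$, Lemma 3 gives $u(k)\ge z_0\ge m(t)+\mu$ for $j\le k\le T$.

Otherwise $M(t)<z_+$, which is equivalent to $z_-<m(t)$. The values $u(t-L+1),\dots,u(t)$ then lie in $[z_-,z_+]$. Lemma 3 with $j=t$ gives $u(k)\ge\min\{u(t),z_0\}$. Since $u(t)\ge m(t)+\Delta u(t)$, the claim follows from (18).

(ii) If $u(0)<z_-$, then

$$c(t)\ge M(t)-(L-1)V/2\ge M(t)-R>u(0).$$

If $u(0)\ge z_-$, Lemma 3 applies on $[0,t]$ with $j=0$, because the initial window is constant. It gives $m(t)\ge\min\{u(0),z_0\}$. As $z_0>m(t)$, we conclude that $c(t)\ge m(t)\ge u(0)$. ∎

### 3. The increments are bounded

Put

$$C=\sup_k|s(k)-s_0|,\qquad C'=\sup_{x\ge u(0)}(s_0-h(x)).$$

The constant $C'$ is finite by continuity and Assumption 3.

Let $t$ be a time with $V:=\Delta u(t)=\max_{k\le t}|\Delta u(k)|>0$. By (13), condition (17) holds on $[1,t]$ with $\eta=C+\kappa V$. For this choice, $b\mu=\beta V-2C$.

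If $\mu\le0$, then $V\le2C/\beta$. If $\mu>0$, Lemma 4(ii) gives $c(t)\ge u(0)$, and (15) yields

$$V/\bar g\le\bar e(t)\le C+\kappa V+C'+\tau bV\le C+C'+KV.$$

Hence $V\le(C+C')/\beta$. Neither bound depends on $t$. Downward record steps are bounded by symmetry, so $\Delta u$ is bounded and (14) applies.

### 4. The asymptotic size of the increments

We claim that

$$V_\infty\le\delta/\beta. \tag{19}$$

Suppose that $\beta V_\infty>\delta$. By symmetry, we may choose times $t_i$ with $t_{i+1}\ge t_i+L$ and $\Delta u(t_i)\to V_\infty$. For $\varepsilon>0$, put

$$V=V_\infty+\varepsilon,\qquad\eta=\delta/2+\kappa V_\infty+\varepsilon. \tag{20}$$

By (14), condition (17) holds at all sufficiently late times. The values $\mu_i$ of $\mu$ at the times $t_i$ satisfy

$$b\mu_i\to\beta V_\infty-\delta-(2+\tau b)\varepsilon,$$

and this limit is positive for small $\varepsilon$. Lemma 4(i) with $T=\infty$ now gives a constant $\zeta>0$ such that $m(t_{i+1})\ge m(t_i)+\zeta$ for all large $i$.

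Therefore $c(t_i)\to+\infty$, and Assumption 3 gives $h(c(t_i))\ge s_0$ for large $i$. From (12), (14) and (15),

$$V_\infty/\bar g\le\limsup_i\bar e(t_i)\le\delta/2+KV_\infty.$$

Thus $\beta V_\infty\le\delta/2$, a contradiction. This proves (19).

### 5. The input and output are bounded

By (14), (15) and (19),

$$\limsup_{k\to\infty}|\bar e(k)-s_0+h(c(k))|\le\frac\delta2+\frac{K\delta}\beta=\frac{1+\chi'}{1-\chi'}\cdot\frac\delta2 .$$

The difference $c(k)-u(k-1)$ is bounded. Assumption 3 therefore provides $X>0$ such that, for all large $k$, we have $\Delta u(k)<0$ if $u(k-1)>X$, and $\Delta u(k)>0$ if $u(k-1)<-X$. Since the increments are bounded, $u$ is bounded. By (1) and (2), so is $y$. This proves conclusion 1).

### 6. The tracking error

We first show that

$$\limsup_{k\to\infty}|F(\boldsymbol U(k-1))-s_0|\le\delta/2+(\kappa+3bL/2)V_\infty. \tag{21}$$

Suppose that $u$ converges, with limit $x$. If $|h(x)-s_0|>\delta/2$, then by (14), $\bar e(k)$ eventually has one sign and stays away from zero. This is incompatible with (12) and $\sum g(k)=\infty$. So (21) holds in this case.

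Suppose that $u$ does not converge, and take $V$ and $\eta$ from (20). For every large $k$ there is $x\in(\liminf u,\limsup u)$ with $|c(k)-x|\le\varepsilon$. There are arbitrarily late times $t$ with $u(t-1)>x\ge u(t)$. At such a time $\bar e(t)<0$, so

$$F(\boldsymbol U(t-1))>p(t)\ge s_0-\eta.$$

The window at $t$ is within $LV$ of $x$, and the window at $k$ is within $LV/2+\varepsilon$ of $x$. Hence

$$F(\boldsymbol U(k-1))\ge s_0-\eta-b(3LV/2+\varepsilon).$$

An upward crossing of $x$ gives the corresponding upper bound. Letting $\varepsilon\to0$ proves (21).

Finally, write

$$e(k)=(y^*(k)-d(k)-s_0)-w(k)-(F(\boldsymbol U(k-1))-s_0).$$

The absolute value of the first term has upper limit at most $\delta/2$. Using (14), (19), (21), $\gamma\le\kappa$ and $L/2\le\tau$, we obtain

$$\limsup_{k\to\infty}|e(k)|\le\delta+3KV_\infty\le\frac{1+2\chi'}{1-\chi'}\,\delta.$$

Letting $\chi'\downarrow\chi$ proves conclusion 2). ∎

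## APPENDIX B: PROOF OF THEOREM 2

Theorem 1 with $\gamma=0$ gives $\lambda^*(b)\le\lambda_{\min}$. The upper bound in (11) follows from (6).

For the lower bound, put $a^*=2\sin(\pi/(4L-2))$. We use the criterion of Levin and May [12]: for real $a$, all roots of $z^L-z^{L-1}+a$ lie in the open unit disc if and only if $0<a<a^*$.

Only finitely many real $a$ give a root on the unit circle, because $z^{L-1}(1-z)$ is real at only finitely many points of that circle. Fix any other $a>a^*$. Then $z-1+az^{1-L}$ has a zero in $|z|>1$.

Take the plant $y(k)=bu(k-L)$, with $u(0)=0$ and $y^*=1$. Hold the matrices at a point of $\Omega$ where $S=S_1$, and choose $\lambda=\rho_1S_1b/a$. The law (3) becomes

$$\Delta u(k)+\sum_{i=1}^nq_i\Delta u(k-i)=g\,e(k),\qquad q_i=\rho_{i+1}\boldsymbol P\bar{\boldsymbol\Psi}_i.$$

The estimates in the proof of Lemma 2 show that $gb\to a$ and $q_i\to0$ as $b\to\infty$. With $Q(z)=1+\sum q_iz^{-i}$, we have, for large $|z|$,

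$$\sum_{k\ge1}e(k)z^{-k}=\frac{Q(z)}{(z-1)Q(z)+gb\,z^{1-L}}.$$

The denominator converges locally uniformly in $|z|>1$ to $z-1+az^{1-L}$. By Hurwitz's theorem, it has a zero in that region for all large $b$. The numerator does not vanish at this zero, since $gb\ne0$. The transform thus has a pole outside the unit circle, so $e$ is unbounded.

Consequently $\lambda^*(b)\ge\rho_1S_1b/a$ for all large $b$. Letting $a\downarrow a^*$ proves the lower bound.

The ratio of the outer terms in (11) is $a^*\tau_L$. By Lemma 1, it equals $1$ for $L=1,2$. For $L\ge2$ it is at most

$$\frac{2\pi}{4L-2}\cdot\frac{4L-2}5=\frac{2\pi}5.\qquad∎$$
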